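# The Exact Trade-off Between Communication and Cut Size in Hierarchical LQR Decompositions of Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical linear quadratic regulator (LQR) of Jing, Bai, George and Chakrabortty splits the graph of the cost function into $s$ clusters. A split is judged by two indices. The first is the fraction $p$ of agent pairs lying in equal or adjacent clusters, which bounds the communication. The second is the cut size $\operatorname{tr}(G_2)$, which enters the bound on the optimality gap. We ask which values the two indices can take together.

Consider a random $\Delta$-regular graph with $N$ agents, unit weights and fixed $\Delta\ge3$, and let $s\to\infty$ with $s\le\sqrt N$. With high probability, the smallest cut compatible with $p\le s^{-\beta}$ is $(1+o(1))(\Delta-2)N/(1-\beta)$ for fixed $0<\beta<2/\Delta$, and no such decomposition exists for $\beta>2/\Delta$. In this range of $s$, connected clusters cannot make $p$ tend to zero. We also locate the larger value of $s$ at which the trade-off disappears. Finally, over all connected graphs of average degree at most a fixed $d>2$, the worst-case optimal $p$ is $(1+o(1))\big((d-2)/(e\ln s)\big)^2$ when $s\to\infty$ and $s=o(\sqrt N)$.

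## I. Introduction

Learning an LQR controller for a large multi-agent system is expensive. Jing, Bai, George and Chakrabortty [1] reduce the expense by clustering the graph that couples the agents in the cost. Each cluster solves its own Riccati equation, and a correction term links adjacent clusters. They give two rules for choosing the clusters. One maximizes the number $\kappa$ of agent pairs in non-adjacent clusters, and the other minimizes the cut size $\operatorname{tr}(G_2)$. The two rules select different decompositions in their examples.

In this paper we determine how far the two rules must conflict on a typical regular graph. For clusters of equal size, let $D$ be the average number of clusters equal or adjacent to a given one. For large $s\le\sqrt N$ and $D\ll s$, the optimal decompositions lie on the curve
$$\operatorname{tr}(G_2)\,\ln D\approx(\Delta-2)\,N\ln s .$$
We prove that (i) no decomposition, balanced or not, lies asymptotically below this curve, and (ii) balanced decompositions attain the whole curve, for every $\Delta\ge3$. We also find how fast the optimal $\kappa$ grows with $s$, including the sharp worst-case constant when only the average degree is bounded. In [1, Theorem 5] this function is shown to be monotone, without a rate.

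The two ends of the curve have antecedents. Paul et al. [2] identify $1-2/\Delta$ as the fraction of edges that must be cut to break a random regular graph into small pieces. The exponent $2/\Delta$ governs the universal graphs of Alon and Capalbo [3]. Their product construction was extended to graphs of bounded density in [4], which is the work closest to ours. We borrow from [4] the cover by unicyclic subgraphs and the labeling of components by symbols. These works do not constrain both indices.

Our lower bound is a counting argument related to the entropy inequalities of [5], made uniform in the number of clusters. Our construction needs a new isoperimetric inequality, which we prove by the first-moment method of [6]. Partitions in which most pairs of parts are complete or empty are surveyed in [7] for structured graph classes. In control, [8] relates performance to a communication radius, without a partition into clusters.

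Section II formulates the problem, and Section III gives the trade-off. Section IV treats $\kappa$ alone, and Section V concludes. All proofs are in the appendix.

**Notation:** $\mathcal G=(\mathcal V,\mathcal E)$ is a simple graph with $N$ vertices. For $U\subseteq\mathcal V$, $m(U)$ is the number of edges inside $U$, and $\partial U$ is the number of edges leaving $U$. The graph $\mathcal G_{N,\Delta}$ is uniformly random among $\Delta$-regular graphs, with $\Delta N$ even. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants never depend on $N$ or $s$. The binary entropy $H(\cdot)$ and the binary relative entropy $\mathrm{KL}(\cdot\|\cdot)$ use natural logarithms.

## II. Problem Formulation

As in [1], the agents have decoupled dynamics $\dot x_i=A_ix_i+B_iu_i$, and the LQR state weight is $\bar Q+G\otimes\tilde Q$. Here $\bar Q$ is block diagonal and $G$ is the Laplacian of $\mathcal G$. We assume unit edge weights throughout.

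A *decomposition* is a partition of $\mathcal V$ into nonempty clusters $\mathcal V_1,\dots,\mathcal V_s$ of sizes $N_1,\dots,N_s$. It is *equitable* if the sizes differ by at most one. The matrix $G_2$ is the Laplacian of the edges between different clusters, so $\operatorname{tr}(G_2)$ is twice their number.

Write $i\nsim j$ if $i\ne j$ and no edge joins $\mathcal V_i$ to $\mathcal V_j$. The hierarchical controller needs no communication between such clusters [1, Theorem 2]. Summing over ordered pairs, define
$$\kappa=\sum_{i\nsim j}N_iN_j,\qquad p=1-\frac{\kappa}{N^2}.$$
We call $p$ the *link density*, and write $p^*(s)$ for its minimum over decompositions with $s$ clusters. Splitting a cluster never increases $p$. Moreover,
$$p\ \ge\ \sum_i(N_i/N)^2\ \ge\ 1/s.\tag{1}$$
If the maximum degree is at most $\Delta$, at most $s+\Delta N$ ordered pairs of clusters are equal or adjacent. Hence every equitable decomposition satisfies
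$$p\le4(\Delta+1)N/s^2.\tag{2}$$

Our aim is to determine
$$T(s,\beta)=\min\{\operatorname{tr}(G_2):\ s\text{ clusters},\ p\le s^{-\beta}\},$$
with $T=\infty$ when the constraint is infeasible.

**Remark 1.** Our results concern the two design indices of [1]. The index $p$ measures communication when adjacent clusters exchange their full states through coordinators [1, Remark 3]. The gain matrix may have further zero blocks, notably when clusters are disconnected. Likewise, $\operatorname{tr}(G_2)$ enters an upper bound on the optimality gap [1, Lemma 1], and we claim no lower bound on the gap itself.

## III. Trade-off Between Communication and Cut Size

### A. A Bound for All Decompositions

**Theorem 1.** For each $\Delta\ge3$ there is a constant $C$ such that the following holds w.h.p. for $\mathcal G_{N,\Delta}$. Every decomposition, with any number $s$ of clusters and link density $p=s^{-\beta}<1$, satisfies
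$$\frac{\operatorname{tr}(G_2)}N\ge\Delta-2-\frac C{\ln(1/p)},\tag{3}$$
$$(1-\beta)\frac{\operatorname{tr}(G_2)}N\ge\Delta-2-\frac C{\ln(1/p)}-C\Big(\frac{ps^2}N\Big)^{1/3}.\tag{4}$$

Inequality (4) can be read as a budget. Choosing a cluster for an agent supplies $\ln s$ nats of freedom. Keeping an edge inside a cluster uses $\ln s$ nats, and confining a cut edge to the adjacent pairs uses $\beta\ln s$ nats. The two indices therefore compete for the same resource.

### B. Decompositions Attaining the Bound

The construction has two stages. We first group the agents into small connected *cells*, which fix the cut size. We then assign cells to clusters so that few clusters are adjacent. The next lemma performs the second stage.

**Lemma 1.** Let $\mathcal G$ have maximum degree at most $\Delta$, and let $\beta\in(0,1)$ be rational. Suppose that $\mathcal V$ is partitioned into cells of at most $w$ agents, with $t_0$ edges between different cells. Suppose also that, for every set $X$ of cells,
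$$\#\{\text{edges joining two distinct cells of }X\}\le|X|/\beta.\tag{5}$$
Then for every $s\le N$ there is an equitable decomposition into $s$ clusters with $p\le Cs^{-\beta}$ and $\operatorname{tr}(G_2)\le2t_0+Cs$, where $C=C(\Delta,w,\beta)$.

To meet (4), condition (5) must hold for all $X$ while being almost tight for the set of all cells. We take the cells to be arcs of a Hamilton cycle. In general two arc lengths are needed, and a set rich in long arcs might violate (5). The following inequality excludes this. Recall that the *$r$-regular pairing model* gives each vertex $r$ half-edges and matches them uniformly at random.

**Lemma 2.** Fix $r\ge3$. Let $S\subseteq\mathcal V$ be a deterministic set whose density $\sigma=|S|/N$ converges to a limit in $(0,1)$. In the $r$-regular pairing model, w.h.p. every $U\subseteq\mathcal V$ satisfies
$$\partial U\ \ge\ \frac{r-2}{1+\sigma}\,\Big|\,|U\cap S|-\sigma|U|\,\Big|.$$

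**Theorem 2.** Fix $\Delta\ge3$ and a rational $\beta\in(0,2/\Delta]$. There is a constant $C$ such that, w.h.p., $\mathcal G_{N,\Delta}$ has for every $s\le N$ an equitable decomposition into $s$ clusters with
$$p\le Cs^{-\beta},\qquad \operatorname{tr}(G_2)\le\frac{\Delta-2}{1-\beta}N+Cs.$$
If $\Delta\le4$, this holds for every Hamiltonian graph of maximum degree at most $\Delta$. If $\beta=2/\Delta$, it holds for every graph of maximum degree at most $\Delta$.

### C. The Optimal Trade-off

Theorems 1 and 2 combine to give the main result.

**Theorem 3.** Fix $\Delta\ge3$ and $\beta\in(0,1)$. Let $s=s(N)\to\infty$ with $s=o(N)$. The following hold w.h.p. for $\mathcal G_{N,\Delta}$.

(i) If $s^{2-\beta}/N\to0$ and $\beta<2/\Delta$, then
$$T(s,\beta)=\Big(\frac{\Delta-2}{1-\beta}+o(1)\Big)N.$$

(ii) If $s^{2-\beta}/N\to0$ and $\beta>2/\Delta$, then $T(s,\beta)=\infty$.

(iii) If $s^{2-\beta}/N\to\infty$, then $T(s,\beta)=(\Delta-2+o(1))N$.

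The values in (i) and (iii) are asymptotically attained by equitable decompositions.

**Example 1.** Let $\Delta=3$ and $s\le\sqrt N$. Table I lists limiting values from Theorem 3. The least communication requires cutting almost every edge, which is three times the cut needed merely to make the clusters small.

*Table I. The trade-off on random cubic graphs.*

| $\beta$ | Clusters adjacent to an average cluster | Least fraction of edges cut |
|---|---|---|
| $\to0$ | $s^{1-o(1)}$ | $1/3$ |
| $1/3$ | $s^{2/3}$ | $1/2$ |
| $1/2$ | $s^{1/2}$ | $2/3$ |
| $\to2/3$ | $s^{1/3+o(1)}$ | $1$ |

## IV. Minimizing Communication Alone

### A. Graphs of Bounded Degree

The first part of the next result gives the order of the optimal link density in the integer program of [1]. The second concerns connected clusters, which the formation control application requires [1, Theorem 6].

**Theorem 4.** Fix $\Delta\ge3$ and $\varepsilon>0$, and put $\zeta=\Delta/(2\Delta-2)$. The following hold w.h.p. for $\mathcal G_{N,\Delta}$.

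(i) For all $s\le N$ outside $[N^{\zeta-\varepsilon},N^{\zeta+\varepsilon}]$,
$$p^*(s)=\Theta\big(\min\{s^{-2/\Delta},\,N/s^2\}\big).$$
The upper bound holds for all $s\le N$ and every graph of maximum degree at most $\Delta$.

(ii) For all $s\le N$, the least link density of a decomposition into $s$ connected clusters is $\Theta(\min\{1,N/s^2\})$.

### B. Graphs of Bounded Average Degree

The bound on $\kappa$ in [1, Theorem 5] uses only the numbers of agents and edges. With that information alone, the worst-case decay of $p^*(s)$ is logarithmic.

**Theorem 5.** Fix $d>2$, and let $s\to\infty$ with $s=o(\sqrt N)$. The maximum of $p^*(s)$ over connected graphs with $N$ vertices and at most $dN/2$ edges is
$$(1+o(1))\Big(\frac{d-2}{e\ln s}\Big)^2.$$

Thus, for large networks in this class, guaranteeing a small link density $p$ takes $\exp\big((1+o(1))(d-2)/(e\sqrt p)\big)$ clusters.

## V. Conclusion

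We determined the asymptotic trade-off between the two decomposition indices of [1] on random regular graphs of every fixed degree $\Delta\ge3$. We also found the sharp worst-case link density under a bound on the average degree. Theorem 3 does not cover the boundary cases $\beta=2/\Delta$ and $s^{2-\beta}=\Theta(N)$. Weighted graphs remain open, as does the question whether Theorem 2 holds for every graph of maximum degree $\Delta$.

## VI. Appendix

We use two standard facts for fixed $\Delta\ge3$; see [9], [10].

- **(F1)** The regular pairing model of fixed degree is simple, and edge-disjoint from a given Hamilton cycle, with probability bounded away from zero. Conditioned on being simple, it is uniform.
- **(F2)** Consider the union of a random Hamilton cycle and a random $(\Delta-2)$-regular graph, conditioned on their being edge-disjoint. A property holding w.h.p. for this union holds w.h.p. for $\mathcal G_{N,\Delta}$.

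*Proof of Theorem 1:* Put $m=\Delta N/2$ and $\mu_i=N_i/N$.

*Step 1: counting.* Consider the following data:

- any decomposition, with $s$ clusters;
- integers $0\le m_i\le m(\mathcal V_i)$;
- a number $q\in\{1/N^2,2/N^2,\dots,1\}$;
- a set $\mathcal H$ of $g$ unordered pairs of distinct clusters with $\sum_{\{i,j\}\in\mathcal H}2\mu_i\mu_j\le q$.

Let $t_{\mathcal H}$ count the edges joining pairs in $\mathcal H$. We claim that, for a constant $C_1$, w.h.p. all such data satisfy
$$(t_{\mathcal H}-g)\ln\frac1q\le\sum_i(N_i-m_i)\ln\frac1{\mu_i}+qs^2+C_1N.\tag{6}$$

Draw $m$ independent uniform pairs from $\mathcal V\times\mathcal V$. They form a $\Delta$-regular multigraph with probability $(\Delta N)!/(\Delta!^NN^{\Delta N})\ge e^{-\Delta N}$. Conditioning on this event gives the pairing model. By (F1), it suffices to bound the failure probability for independent pairs by $e^{-(\Delta+1)N}$.

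There are $e^{O(N)}$ choices of the numbers $s,(N_i),(m_i),q,g,t_{\mathcal H}$. Fix a choice violating (6). There are at most $\prod_i\mu_i^{-N_i}$ partitions with these sizes, and at most $\binom{s^2}g\le q^{-g}e^{qs^2}$ sets $\mathcal H$. For each of them, the required edges are present with probability at most
$$3^m\,\frac{(\sum_im_i)!}{\prod_im_i!}\prod_i\mu_i^{2m_i}\;q^{t_{\mathcal H}}\le3^m\prod_i\mu_i^{m_i}\;q^{t_{\mathcal H}}.$$
The product of these three bounds is at most $3^me^{-C_1N}$. A large $C_1$ proves the claim.

*Step 2: clusters contain few excess edges.* Fix a decomposition with $p<1$. Put
$$\lambda=\ln(1/p),\quad m_i=m(\mathcal V_i),\quad t=\tfrac12\operatorname{tr}(G_2),\quad x=\sum_i(m_i-N_i)^+.$$
Merge all clusters with $m_i\le N_i$ into one class. Apply (6) to this partition, with edge count $0$ for the merged class, $\mathcal H=\emptyset$ and $q=N^{-2}$. Since $\mu\ln(1/\mu)\le1$, we get
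$$\sum_i(m_i-N_i)^+\ln(1/\mu_i)=O(N).$$
By (1), the clusters with $\mu_i>\sqrt p$ contain at most $\sqrt pN$ agents. All other clusters have $\ln(1/\mu_i)\ge\lambda/2$. Therefore $x\le m\sqrt p+O(N/\lambda)=O(N/\lambda)$. Since $t\ge m-N-x$, this proves (3).

*Step 3: the trade-off.* Put $\xi=(ps^2/N)^{1/3}$. By (1) we have $\beta\le1$, so (4) is trivial if $\xi>1$ and $C\ge\Delta$. Assume $\xi\le1$.

Let $\mathcal H$ consist of the adjacent pairs of clusters with $\mu_i,\mu_j\ge\xi/s$. Then $g\le ps^2/\xi^2=\xi N$. The smaller clusters contain at most $\xi N$ agents, so $t_{\mathcal H}\ge t-\Delta\xi N$. Applying (6) with $q=p$ gives
$$\big(t-(\Delta+1)\xi N\big)\lambda\le\sum_i(N_i-m_i)\ln\frac1{\mu_i}+O(N).\tag{7}$$

The quantity $(N_i-m_i)\ln\frac1{s\mu_i}$ is at most $N/s$ if $s\mu_i<1$, and at most $(m_i-N_i)^+\ln s$ otherwise. So the sum in (7) is at most $(N-m+t+x)\ln s+N$. Dividing by $\ln s=\lambda/\beta\ge\lambda$ yields
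$$(1-\beta)t\ge m-N-O(N/\lambda)-(\Delta+1)\xi N,$$
which is (4). ∎

*Proof of Lemma 1:* Write $\beta=b/a$ with integers $b<a$. Contract the cells and delete loops. The resulting multigraph $\Gamma$ has maximum degree at most $w\Delta$.

Take $b$ copies of each edge of $\Gamma$. By (5) and Hall's theorem, each copy can be assigned to one of its endpoints so that no cell receives more than $a$ copies. The assignment is a bipartite multigraph between edges and cells, of maximum degree at most $a$. By König's theorem it has a proper edge coloring with $a$ colors.

The colors define spanning subgraphs $\Gamma_1,\dots,\Gamma_a$, and every edge of $\Gamma$ lies in exactly $b$ of them. Within $\Gamma_i$, edges are assigned injectively to endpoints. Hence each component of $\Gamma_i$ has at most one cycle.

Let $B=\lceil N/s\rceil$. In each component with more than $B$ cells, delete a cycle edge if there is one, and root the tree. Repeatedly take a lowest cell whose subtree has more than $B$ cells, and delete the edges to its children. Each round deletes at most $w\Delta$ edges and detaches at least $B$ cells. After $O(s)$ deletions in total, all components have at most $B$ cells.

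Let $q=\lfloor s^{1/a}\rfloor$, so that $q^a\le s\le2^aq^a$. Give each component of each $\Gamma_i$ an independent uniform symbol from $\{1,\dots,q\}$. The *word* of an agent consists of the $a$ symbols of its cell. Call two words *compatible* if they agree in at least $b$ positions. All but $O(s)$ edges of $\mathcal G$ join agents with compatible words. Each word is compatible with at most $\binom abq^{a-b}=O(s^{1-\beta})$ words.

An agent shares a component with at most $awB$ agents. Its word equals that of any other given agent with probability $q^{-a}$. So, for some outcome, the numbers $n_z$ of agents with word $z$ satisfy $\sum_zn_z^2=O(N^2/s)$.

Sort the agents by word, keeping each cell consecutive, and divide the list into $s$ equitable intervals. These are the clusters. Fewer than $s$ cells are split, so $\operatorname{tr}(G_2)\le2t_0+O(s)$.

Word $z$ meets $\ell_z\le2+2sn_z/N$ clusters, and thus $\sum_z\ell_z^2=O(s)$. Using $2\ell_z\ell_{z'}\le\ell_z^2+\ell_{z'}^2$, the number of ordered pairs of equal or adjacent clusters is at most
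$$O(s)+\sum_{z,z'\text{ compatible}}\ell_z\ell_{z'}=O(s^{2-\beta}).$$
Each such pair contributes at most $4/s^2$ to $p$. ∎

*Proof of Lemma 2:* Both sides of the inequality are unchanged when $U$ is replaced by its complement.

*Step 1: small sets.* Fix $\gamma>0$ such that $r-2-2\gamma\ge(r-2)/(1+\sigma)$ for all large $N$. For $n\le N/2$, the expected number of $n$-sets with $m(U)\ge(1+\gamma)n$ is at most
$$\binom Nn2^{rn}(2n/N)^{(1+\gamma)n}\le\big(C(n/N)^\gamma\big)^n.$$
For a small constant $\delta>0$, the sum over $1\le n\le\delta N$ is $o(1)$. So w.h.p. every set with $|U|\le\delta N$ has $\partial U\ge(r-2-2\gamma)|U|$, which suffices for these sets and their complements.

*Step 2: the first moment.* Let $\alpha=|U|/N\in[\delta,1-\delta]$ and $\bar\alpha=1-\alpha$. Write the densities of $S$ in $U$ and in its complement as $\sigma+\bar\alpha\tau$ and $\sigma-\alpha\tau$. Then $|U\cap S|-\sigma|U|=\alpha\bar\alpha\tau N$. By symmetry we may assume $\tau>0$, and then
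$$\tau\le1,\qquad\bar\alpha\tau\le1-\sigma,\qquad\alpha\tau\le\sigma.\tag{8}$$
Put $\theta=\tau/(1+\sigma)$ and $\partial U=yrN$. A violating set has $y<(1-2/r)\theta\alpha\bar\alpha$.

The number of sets with given $\alpha$ and $\tau$ is at most $\exp(N[H(\alpha)-J])$, where
$$J=\alpha\,\mathrm{KL}(\sigma+\bar\alpha\tau\,\|\,\sigma)+\bar\alpha\,\mathrm{KL}(\sigma-\alpha\tau\,\|\,\sigma).$$
Counting pairings and applying Stirling's formula, a given set has $\partial U=yrN$ with probability at most $\exp(-\frac r2NI(y)+O(\ln N))$, where
$$I(y)=(\alpha-y)\ln\frac{\alpha-y}{\alpha^2}+(\bar\alpha-y)\ln\frac{\bar\alpha-y}{\bar\alpha^2}+2y\ln\frac y{\alpha\bar\alpha}.$$
There are $O(N^3)$ triples $(\alpha,\tau,y)$. It is therefore enough to show that $\frac r2I(y)-H(\alpha)+J$ is bounded below by a positive constant on violating triples.

*Step 3: a lower bound on $I$.* Apply Gibbs' inequality to the distribution $(\alpha-y,y,y,\bar\alpha-y)$, comparing it with the distribution of the same form at $y=\theta^2\alpha\bar\alpha$. This gives $I(y)\ge\Lambda(y)$, where
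$$\Lambda(y)=(\alpha-y)\ln\frac{1-\bar\alpha\theta^2}\alpha+(\bar\alpha-y)\ln\frac{1-\alpha\theta^2}{\bar\alpha}+4y\ln\theta.$$
The function $\Lambda$ is affine and decreasing. Hence, on violating triples,
$$\tfrac r2I(y)\ge\Lambda(0)+\tfrac{r-2}2\,\Lambda(\theta\alpha\bar\alpha).\tag{9}$$

We use the inequality
$$\ln v\ge\frac{2(v-1)}{v+1},\qquad v\ge1.\tag{10}$$
Together with $1-\theta^2\le2(1-\theta)$, it gives
$$\ln\frac{1-\bar\alpha\theta^2}\alpha\ge\frac{(1-\theta^2)\bar\alpha}{1-\theta\bar\alpha}.$$
The same holds with $\alpha$ and $\bar\alpha$ exchanged. Therefore
$$\Lambda(\theta\alpha\bar\alpha)\ge2\alpha\bar\alpha\,(1-\theta^2+2\theta\ln\theta).$$
The last factor is strictly decreasing on $(0,1]$ and vanishes at $1$. Since $\theta\le1/(1+\sigma)$, the last term of (9) is bounded below by a positive constant.

*Step 4: comparison with the entropy.* It remains to prove $\Lambda(0)\ge H(\alpha)-J$. With $f(v)=-\ln(1-v)$, this reads
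$$\alpha f(\bar\alpha\theta^2)+\bar\alpha f(\alpha\theta^2)\le J.\tag{11}$$
The function $f$ is convex with $f(0)=0$. By (8), $\bar\alpha\tau^2\le1-\sigma$ and $\alpha\tau^2\le\sigma$. So the left side of (11) is at most
$$\alpha\bar\alpha\tau^2\left[\frac1{1-\sigma}\ln\frac{(1+\sigma)^2}{\sigma(3+\sigma)}+\frac1\sigma\ln\frac{(1+\sigma)^2}{1+\sigma+\sigma^2}\right].$$
The second term in the bracket is at most $1/(1+\sigma)$. By (10),
$$\ln\frac{3+\sigma}{(1+\sigma)^2}\ge\frac{2(1-\sigma)(2+\sigma)}{4+3\sigma+\sigma^2}\ge\frac{1-\sigma}{1+\sigma}.$$
Hence the bracket is at most $\ln(1/\sigma)/(1-\sigma)$, which is the mean of $1/v$ over $[\sigma,1]$.

The refined Pinsker inequality of [11] states that, for all $v\in[0,1]$,
$$\mathrm{KL}(v\|\sigma)\ge\varphi(\sigma)(v-\sigma)^2,\qquad\varphi(\sigma)=\frac{\ln((1-\sigma)/\sigma)}{1-2\sigma},$$
with $\varphi(1/2)=2$. Thus $J\ge\alpha\bar\alpha\tau^2\varphi(\sigma)$. Finally, $\varphi(\sigma)$ is the mean of $1/v$ between $\sigma$ and $1-\sigma$, which is at least its mean over $[\sigma,1]$. This proves (11). ∎

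*Proof of Theorem 2:* If $\beta=2/\Delta$, apply Lemma 1 with single agents as cells. In general, put $r=\Delta-2$ and define $k\ge1$ by $rk+2=2/\beta$. Then $r+2/k=(\Delta-2)/(1-\beta)$.

Suppose that $1,2,\dots,N$ is a Hamilton cycle. Put $n=\lceil N/k\rceil$ and $k'=N/n\le k$. Take as cells the arcs
$$\{i:\ \lceil(l-1)k'\rceil<i\le\lceil lk'\rceil\},\qquad l=1,\dots,n.$$
A cell with $j$ agents has at most $rj+2$ half-edges outside its own arc. Hence $2t_0\le(r+2/k)N+2$, and by Lemma 1 it suffices to verify (5).

Let $X$ be a set of cells with union $U$, and put $z=|U|-k'|X|$. Twice the left side of (5) is at most
$$r|U|+2|X|-\partial U\le2|X|/\beta+rz-\partial U.$$
So it is enough to show that $\partial U\ge r|z|$.

If $X$ contains all cells, then $z=0$. Otherwise, each maximal run of consecutive cells of $X$ contributes less than $1$ to $|z|$ and two cycle edges to $\partial U$. The cycle therefore contributes at least $2|z|$ to $\partial U$. This settles every Hamiltonian graph when $\Delta\le4$.

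If $k$ is an integer, every cell has at most $k$ agents and degree at most $2/\beta$, so (5) is immediate. By (F2), $\mathcal G_{N,\Delta}$ is Hamiltonian w.h.p., so both of these cases apply to it.

Now let $r\ge3$ and $h<k<h+1$ with $h$ an integer. By (F1) and (F2), we may assume that the edges off the cycle come from an independent $r$-regular pairing. For large $N$, all cells have $h$ or $h+1$ agents. Let $S$ be the union of the cells of size $h$, and let $\sigma=|S|/N$. Counting cells gives
$$|X|=\frac{h|U|+|U\cap S|}{h(h+1)},\qquad k'=\frac{h(h+1)}{h+\sigma}.$$
Thus $\sigma$ converges to a limit in $(0,1)$, and
$$z=\frac{\sigma|U|-|U\cap S|}{h+\sigma}.$$
Since $h\ge1$, Lemma 2 shows that w.h.p. the pairing contributes at least $(r-2)|z|$ to $\partial U$ for every $X$. Adding the contribution of the cycle gives $\partial U\ge r|z|$. ∎

*Proof of Theorem 3:* Suppose that $s^{2-\beta}/N\to0$. For every decomposition with $p\le s^{-\beta}$, both error terms in (4) are $o(1)$, and its exponent is at least $\beta$. Hence
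$$(1-\beta)\operatorname{tr}(G_2)\ge(\Delta-2-o(1))N.$$
This is the lower bound in (i). It also gives (ii), since $\operatorname{tr}(G_2)\le\Delta N$.

For the upper bound in (i), apply Theorem 2 with a rational $\beta'\in(\beta,2/\Delta)$. Then $Cs^{-\beta'}\le s^{-\beta}$ for large $s$, and $\beta'$ can be taken arbitrarily close to $\beta$.

For (iii), the lower bound is (3). For the upper bound, divide a Hamilton cycle into $s$ equitable arcs. Then $\operatorname{tr}(G_2)\le(\Delta-2)N+2s$, and (2) gives $p\le s^{-\beta}$ for large $N$. ∎

*Proof of Theorem 4:* We keep the notation of the proof of Theorem 1.

(i) The upper bound follows from (2) and from Theorem 2 with $\beta=2/\Delta$. For the lower bound, (4) and $\operatorname{tr}(G_2)\le\Delta N$ give
$$\beta\le2/\Delta+O(1/\lambda+\xi).\tag{12}$$
Suppose that $2\le s\le N^{\zeta-\varepsilon}$ and $p\le s^{-2/\Delta}$. Then $\xi\le N^{-\varepsilon/3}$, and the error in (12) is $O(1/\ln s)$. Hence $p=\Omega(s^{-2/\Delta})$.

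Suppose instead that $s\ge N^{\zeta+\varepsilon}$ and $\xi\le1$. Then $\beta\ge2-1/(\zeta+\varepsilon)>2/\Delta$ and $\lambda\to\infty$. Now (12) forces $\xi=\Omega(1)$, that is, $p=\Omega(N/s^2)$.

(ii) Arcs of a Hamilton cycle give the upper bound, by (2). For the lower bound, assume $p<1$ and $\xi\le1$. Connected clusters have $m_i\ge N_i-1$, so the sum in (7) is at most $s\ln N$.

If $s\le N^{2/3}$, this is $O(N)$. Otherwise $p\le N^{-1/3}$, and (1) gives $s\le\xi^3N$, so $s\ln N\le3\xi N\lambda$. Also, (3) gives $t\ge N/2-O(N/\lambda)$. Substituting into (7),
$$\big(\tfrac12-(\Delta+4)\xi\big)\lambda\le O(1).$$
So $\xi=\Omega(1)$ or $\lambda=O(1)$, as required. ∎

*Proof of Theorem 5:* *Lower bound.* Put $\nu=\lfloor(d-2)N/2\rfloor$, and fix a set $W$ of $n=\lfloor(d-2)N/\ln s\rfloor$ agents. Start with a path on $\mathcal V$ and add $\nu$ independent uniform pairs from $W\times W$, discarding loops and repeated edges.

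A decomposition defines a map $W\to\{1,\dots,s\}$ and the relation "equal or adjacent" on the clusters. There are at most $s^n2^{s^2}=e^{(2+o(1))\nu}$ possible maps and relations. If a given one covers a fraction $q$ of $W\times W$, it covers all $\nu$ pairs with probability $q^\nu$. By the union bound, some graph forces $q\ge e^{-2-o(1)}$ for every decomposition. Since $p\ge q(n/N)^2$, the lower bound follows.

*Upper bound.* Put $L=\ln s-9\ln\ln s$ and $K=\lceil L^3\rceil$. Split the edges into a spanning tree and a remainder $\mathcal F$. We build one partition for each part. The link density of their common refinement is at most the sum of their link densities.

The tree has a set of at most $K$ vertices whose removal leaves components of size at most $N/K$ [4, Lemma 3.2]. Make this set one class, and pack the components into at most $K+1$ classes of size at most $2N/K$. The link density for the tree is at most $2/K+2K/N=O(L^{-3})$.

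For $\mathcal F$ we use random covering sets, as in approximate membership testing [12]. Let $d_v$ be the degree of $v$ in $\mathcal F$, so that $\sum_vd_v\le(d-2)N+2$. Give each agent an independent uniform color $c(v)\in[K]=\{1,\dots,K\}$. For each color $c$ and each integer $1\le j\le eL$, draw an independent list of $\lceil Le^L\rceil$ random subsets of $[K]$. Each subset contains each color independently with probability $e^{-L/j}$.

Assign a set $S_v$ to each agent as follows.

- If $d_v=0$, let $S_v=\emptyset$.
- If $1\le d_v\le eL$, let $S_v$ be the first set in list $(c(v),d_v)$ that contains the colors of all $\mathcal F$-neighbors of $v$.
- If no such set exists, or if $d_v>eL$, let $S_v=[K]$.

Each listed set succeeds with probability at least $e^{-L}$, so the search fails with probability at most $e^{-L}$.

Group the agents by $(c(v),S_v)$. If the classes of $u$ and $v$ are equal or $\mathcal F$-adjacent, then either $c(u)=c(v)$, or both $c(u)\in S_v$ and $c(v)\in S_u$.

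Call a pair $(u,v)$ *exceptional* if the color of one equals the color of the other or of one of the other's $\mathcal F$-neighbors. The expected number of exceptional pairs is at most $2\sum_v(d_v+1)(1+N/K)=O(N^2/K)$.

Condition on the colors. For any other pair, $S_u$ and $S_v$ are independent. Moreover, $e^{-L/j}\le j/(eL)$ gives
$$\Pr\big(c(u)\in S_v\big)\le\frac{d_v}{eL}+e^{-L},$$
and this bound is trivial when $d_v=0$ or $d_v>eL$. So some outcome has link density for $\mathcal F$ at most
$$\Big(\frac{d-2+2/N}{eL}+e^{-L}\Big)^2+O(L^{-3}).$$

The common refinement has $O(K^2L^2e^L)=O(s/\ln s)$ classes. Splitting it further into exactly $s$ clusters does not increase $p$. Since $L=(1+o(1))\ln s$, the proof is complete. ∎

## References

[1] G. Jing, H. Bai, J. George and A. Chakrabortty, "Model-free optimal control of linear multi-agent systems via decomposition and hierarchical approximation," arXiv:2008.06604, 2020.

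[2] G. Paul, R. Cohen, S. Sreenivasan, S. Havlin and H. E. Stanley, "Graph partitioning induced phase transitions," *Phys. Rev. Lett.*, vol. 99, 2007.

[3] N. Alon and M. Capalbo, "Optimal universal graphs with deterministic embedding," in *Proc. ACM-SIAM SODA*, 2008.

[4] N. Alon, N. Dodson, C. Jackson, R. McCarty, R. Nenadov and L. Southern, "Universality for graphs with bounded density," arXiv:2311.05500.

[5] Á. Backhausz and B. Szegedy, "On large girth regular graphs and random processes on trees," arXiv:1406.4420.

[6] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

[7] Y. Jiang, J. Nešetřil, P. Ossona de Mendez and S. Siebertz, "Regular partitions of gentle graphs," arXiv:2003.11692.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

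[9] S. Janson, "Random regular graphs: asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[10] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge University Press, 1999.

[11] E. Ordentlich and M. J. Weinberger, "A distribution dependent refinement of Pinsker's inequality," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] L. Carter, R. Floyd, J. Gill, G. Markowsky and M. Wegman, "Exact and approximate membership testers," in *Proc. ACM STOC*, 1978.
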